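# One Covering Radius Suffices: A Short Proof of the GSBR Approximation Guarantee

Claude

*Autonomous unpublished manuscript*

**Abstract.** Penalizing an actor by its distance from a base policy's support lets online reinforcement learning (RL) drop poor behaviors while staying near plausible ones, but the support has to be estimated from samples. Xu et al. (2026) prove that their estimate of this penalty, Geometric Support Behavior Regularization (GSBR), has bounded error at a fixed radius and converges uniformly when the radius is a quantile of nearest-neighbor distances. Their proof uses three covering arguments: one for the mass of small balls, one for gaps in the sample, and one for the adaptive radius. We replace all three with a single elementary limit. The first few samples supply a close neighbor to every later sample, and the quantile ignores the few that are left out. The covering radius of this prefix therefore bounds both the adaptive radius and the uniform error. The resulting proof is self-contained, recovers the whole theorem with the same constants, and also gives almost-sure convergence.

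## 1 Introduction

A pretrained generative policy can guide online RL toward reasonable actions, but a learner can often do no more than sample from it. GSBR (Xu et al., 2026) builds a regularizer from such samples. It places a ball around each of $N$ reference actions and charges the actor for leaving these balls. The method is justified by Theorem 4.1 of that paper, which compares this charge with the squared distance to the true support.

The comparison has two sources of error. The balls may reach beyond the support, which we call *overshoot*, and they may leave parts of it uncovered, which we call *gaps*. Since the radius is computed from the references themselves, the original proof treats the two separately, with a pigeonhole count for overshoot and a tail bound for gaps. The tail bound needs a third argument, which bounds the mass of small balls from below. We ask: *can one quantity do the work of all three arguments?*

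It can, provided we measure the gaps of a *prefix* of the sample. If the first $m$ references come within distance $h$ of every point of the support, then they come within $h$ of every later reference. At most $m$ nearest-neighbor distances can then exceed $h$, and a quantile that ignores the $m$ largest is at most $h$.

This note contributes (1) an inequality that bounds the adaptive radius and the uniform error by one covering radius, and (2) a short proof of the full guarantee built on it, in which the lower bound on the mass of balls is a consequence of the same limit.

## 2 Related Work

**The GSBR guarantee.** The theorem is due to Xu et al. (2026), and their Appendix A.2 is the only earlier proof we know. We keep several of its ingredients: the covering radius, the nearest support point, the difference of squares, and the probability that all references miss one ball. Our fixed-radius error bounds are a condensed form of theirs. What changes is the treatment of the adaptive radius, the uniform limit, and the mass of balls.

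**Support estimation.** Estimating a support by a union of balls goes back to Devroye & Wise (1980), and Baíllo et al. (2000) study data-driven choices of the radius. It is classical that the covering radius of an independent sample from a compactly supported distribution tends to zero. Reznikov & Saff (2016), Aldous (2021), and Dölz & Multerer (2025) give quantitative results on random covering in terms of the mass of balls. We need only the qualitative limit, and we include its standard proof.

**Nearest-neighbor distances.** That standard proof rests on separability, as does the nearest-neighbor convergence lemma of Cover & Hart (1967). Comparing each point of a sequence with its predecessors is familiar from Kulkarni & Posner (1995), who bound such distances through covering numbers. We compare all later points with one prefix, whose length is set by the quantile level, so no covering number appears.

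## 3 Preliminaries

**Base policy and support.** We fix a state and omit it from the notation. The action space $\mathcal A\subset\mathbb R^n$ is compact with diameter $D$. The base policy $\pi_\beta$ has a continuous density, and $S\subseteq\mathcal A$ is the closure of the set where that density is positive. We use the density only through the defining property of a support:

> **(S)** A sample from $\pi_\beta$ lies in $S$ almost surely, and every open set that meets $S$ has positive probability.

The second part holds because such an open set contains a point of positive density, and hence a neighborhood on which the density is positive. The original proof relies on the same property.

**References and penalties.** Let $b_1,b_2,\ldots$ be independent samples from $\pi_\beta$. After discarding a null event, they all lie in $S$. Write $\mathcal B_k=\{b_1,\ldots,b_k\}$, and let $\mathcal B=\mathcal B_N$ be the reference set. With $d(a,\mathcal X)=\inf_{x\in\mathcal X}\|a-x\|_2$ and $[x]_+=\max(x,0)$, the ideal penalty and the GSBR penalty at radius $r$ are

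$$
\ell_{\rm supp}(a)=d(a,S)^2,\qquad \ell_r(a,\mathcal B)=\big[d(a,\mathcal B)-r\big]_+^2 .
$$

The least mass of a ball of radius $r$ centered in the support is

$$
\lambda_r=\inf_{c\in S}\ \Pr_{b\sim\pi_\beta}\big(\|b-c\|_2\le r\big).
$$

**Adaptive radius.** Fix $q\in(0,1)$. For $N\ge2$, let $u_i=\min_{j\le N,\,j\ne i}\|b_i-b_j\|_2$, with sorted values $u_{(1)}\le\dots\le u_{(N)}$. The radius $r_{\mathcal B}$ is their $q$-quantile. This may mean either $u_{(\lceil qN\rceil)}$ or the linear interpolation at position $1+q(N-1)$. Under both conventions,

$$
r_{\mathcal B}\le u_{(N-m)},\qquad\text{where } m:=\lfloor(1-q)(N-1)\rfloor, \tag{1}
$$

because the integer $N-m$ is at least $1+q(N-1)\ge qN$. In words, the quantile ignores the $m$ largest distances. Note that $m\to\infty$ as $N\to\infty$.

## 4 Bounding the GSBR Error with One Covering Radius

Section 4.1 introduces the quantity that controls the error, and Section 4.2 states the guarantee.

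### 4.1 Covering the support with a prefix

The covering radius of the first $k$ references is

$$
h_k:=\sup_{c\in S}d(c,\mathcal B_k).
$$

It is natural to use $h_N$, which measures the gaps of the whole reference set. However, $h_N$ need not bound $u_i$: the reference closest to $b_i$ is $b_i$ itself, which does not count as its own neighbor. Passing to $h_m$ removes this obstacle for every $i>m$. By (1), the remaining $m$ indices do not matter.

### 4.2 Approximation guarantee

The following statement contains Theorem 4.1 of Xu et al. (2026).

**Theorem 4.1 (Approximation error of the GSBR penalty).** *In the setting of Section 3, the following hold.*

*(a) For every $a\in\mathcal A$ and every $r\ge0$, including $r=r_{\mathcal B}$,*

$$
\ell_{\rm supp}(a)\le\ell_r(a,\mathcal B)+2Dr .
$$

*(b) For every $a\in\mathcal A$ and every fixed $r>0$, we have $\lambda_r>0$ and*

$$
\mathbb E\,\big|\ell_r(a,\mathcal B)-\ell_{\rm supp}(a)\big|\le 2Dr+D^2(1-\lambda_r)^N .
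$$

*(c) As $N\to\infty$, both $r_{\mathcal B}$ and the uniform error*

$$
\Delta_N:=\sup_{a\in\mathcal A}\big|\ell_{r_{\mathcal B}}(a,\mathcal B)-\ell_{\rm supp}(a)\big|
$$

*tend to zero, almost surely and in expectation. Moreover, whenever $m\ge1$,*

$$
r_{\mathcal B}\le h_m\qquad\text{and}\qquad\Delta_N\le2Dh_m. \tag{2}
$$

Appendix A.1 contains the complete proof. Inequality (2) and the almost-sure convergence of $\Delta_N$ go beyond the original statement. They show that the adaptive radius costs no more than the gaps left by about a $(1-q)$ fraction of the references.

## 5 Comparison with the Original Proof

**Which steps are removed?** Table 1 matches the two arguments. Ours takes one finite subcover and never needs its size. It has no pigeonhole count, no tail bound for the covering radius, and no scale to balance against $N$. Parts (b) and (c) also become independent, whereas the original proof of (c) depends on $\lambda_r>0$.

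| Task | Xu et al. (2026) | This note |
|---|---|---|
| Compare the penalties | Separate estimates for fixed and adaptive radii | One inequality, (3) |
| Gaps vanish | Cover by $M$ balls, bound their masses, sum the miss probabilities | The sample is dense in a compact set |
| The radius vanishes | Pigeonhole count of isolated references in that cover | $r_{\mathcal B}\le h_m$ |
| $\lambda_r>0$ | Another finite cover | $\lambda_r\ge\Pr(h_k\le r)/k$ |
| $\mathbb E\Delta_N\to0$ | Split on $\{h_N>\delta\}$, then choose $\delta$ and $N$ | $\Delta_N\le2Dh_m$ and bounded convergence |

**Table 1.** The last three rows now follow from the second.

**Is any strength lost?** No. The hypotheses and constants are unchanged, and the proof applies to any distribution satisfying (S), with or without a density. The original statement does not specify the sense in which $r_{\mathcal B}$ becomes small, but its proof shows that this happens uniformly over reference sets. Our proof does not need that fact. For completeness, Appendix A.2 derives it with an explicit rate.

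## 6 Conclusions

The GSBR guarantee follows from the triangle inequality and the fact that an independent sample becomes dense in its support. The link between them is that a prefix which covers the support also covers the rest of the sample.

One limitation is that we prove $h_k\to0$ without a rate. The theorem asserts none, although the original proof passes through an explicit tail bound. When a rate is wanted, (2) turns any bound on the covering radius, such as those of Reznikov & Saff (2016), into a bound on the uniform error. Like the original theorem, ours does not address the per-dimension penalty used in the LIBERO experiments of Xu et al. (2026).

## A Appendix

### A.1 Proof of Theorem 4.1

*Proof.* We establish one limit and one inequality, and then read off the three claims.

**The limit.** Only countably many open balls have rational center and radius. By (S) and independence, almost surely each of them that meets $S$ contains some $b_i$, so the sequence $(b_i)$ is dense in $S$. For any $\delta>0$, the open $\delta$-balls around the $b_i$ then cover the compact set $S$, and finitely many of them suffice. Hence $h_k\to0$ almost surely.

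**The inequality.** Given $a\in\mathcal A$ and $r\ge0$, let $c$ be a point of $S$ nearest to $a$. Put $\rho=d(a,S)$ and $t=[d(a,\mathcal B)-r]_+$. Since $\mathcal B\subseteq S$, the triangle inequality gives $\rho\le d(a,\mathcal B)\le\rho+d(c,\mathcal B)$. Therefore $-r\le t-\rho\le[d(c,\mathcal B)-r]_+$. Multiplying by $t+\rho\in[0,2D]$ yields

$$
-2Dr\ \le\ \ell_r(a,\mathcal B)-\ell_{\rm supp}(a)\ \le\ 2D\,\big[d(c,\mathcal B)-r\big]_+ . \tag{3}
$$

**(a)** This is the left half of (3), which holds for all $r$ simultaneously.

**(b)** By (3), the absolute error is at most $2Dr$ unless all $N$ references miss the closed $r$-ball around $c$. That event has probability at most $(1-\lambda_r)^N$, and the error never exceeds $D^2$. This gives the bound. Next, if $h_k\le r$, then every closed $r$-ball centered in $S$ contains one of $b_1,\ldots,b_k$. A union bound shows that each such ball has mass at least $\Pr(h_k\le r)/k$. This is positive for large $k$, so $\lambda_r>0$.

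**(c)** Let $m\ge1$. For $m<i\le N$, we have $u_i\le d(b_i,\mathcal B_m)\le h_m$ because $b_i\in S$. At least $N-m$ of the $u_i$ are thus at most $h_m$, and (1) gives $r_{\mathcal B}\le h_m$. Also $d(c,\mathcal B)\le h_m$ for every $c\in S$, so (3) gives $\Delta_N\le2Dh_m$. As $N\to\infty$, we have $h_m\to0$ almost surely. Since $h_m\le D$, bounded convergence gives $\mathbb E h_m\to0$ as well. $\qquad\blacksquare$

### A.2 The radius in the worst case

This remark is not used above. By (1), at least $m+1$ references have $u_i\ge r_{\mathcal B}$. The open balls of radius $r_{\mathcal B}/2\le D/2$ around them are disjoint and lie within distance $3D/2$ of $b_1$. The usual comparison of volumes gives $r_{\mathcal B}\le3D\,(m+1)^{-1/n}$ for every reference set.
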